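# Sparse Representation of Off-Grid Doppler Paths: The Value of Oversampling and a Phase Transition in the Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** A path whose Doppler shift falls between grid points leaks into every Doppler bin. Channel estimators counter this by zero padding or by a linear compensation matrix. We determine, up to constant factors, how much any such fixed scheme can gain at low oversampling. Consider $N$ samples of one path, with Doppler shift uniform over a full period, and a dictionary of at most $N+D$ atoms. Let $\varepsilon$ be a small target root-mean-square error, put $L=\ln(1/\varepsilon)$ and $\delta=(D+1)/N$, and assume $\delta\le L^{-12}$. If the condition number of the dictionary is at most $2\varepsilon^{-\alpha}$ for a fixed $\alpha\in[0,1)$, the optimal number of atoms per path has order $L\ln\min\{1/\delta,1/\varepsilon\}$. For fixed $\alpha>1$ it has order $L$. The latter order is attained by a square matrix, with no oversampling, and no dictionary of the stated size improves on it, whatever its conditioning. The zero-padded Fourier dictionary needs at least a constant times $\min\{1/\delta,1/\varepsilon\}^{2/3}$ atoms.

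## I. Introduction

Sparse estimators of vehicle-to-vehicle (V2V) channels rely on each specular path occupying few delay-Doppler coefficients. A finite observation window spoils this property. In the discrete Fourier transform (DFT) basis, the energy of a typical path outside its $s$ nearest Doppler bins decays only as $1/s$ [2], [3].

Tauböck *et al.* [2] reduce this leakage by numerically optimizing an orthonormal basis. Beygi, Mitra, and Ström [1] instead insert a square leakage matrix into the observation model of their nested sparse estimator, and they allow the DFT to be zero padded. Their simulations show that padding helps until the added unknowns outweigh the gain. This raises two questions. How sparse can a path be made with a given number of added unknowns? Can a better square matrix take the place of padding?

Several upper bounds are known. Redundant Fourier and prolate dictionaries are studied in [4], [5], while [6] dispenses with a finite dictionary. The nonuniform FFT of Dutt and Rokhlin [7] represents a tone to accuracy $\varepsilon$ with $O(\ln(1/\varepsilon))$ atoms, but it oversamples by a constant factor. Without oversampling, the orthonormal multiwavelets of Alpert *et al.* [9], applied to the leakage kernel, give $O(\ln^2(1/\varepsilon))$ atoms. The classical lower bounds concern the dimension of one fixed subspace [10] or the time-frequency localization of a basis [11]. They do not cover an arbitrary dictionary in which each path selects its own atoms. We know of no published result giving the optimal dependence on oversampling or on conditioning.

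Our contributions, all for small $\varepsilon$ and $\delta\le L^{-12}$, are the following.

1. We construct a *basis* in which every path is within $\varepsilon$ of a combination of $O(L)$ atoms. This matches the order of the nonuniform FFT with no oversampling. The condition number is $O(L^4/\varepsilon)$.
2. For Doppler shifts uniform over a full period, we prove that order $L$ is necessary for every dictionary.
3. In the same setting, we find the optimal order $L\ln\min\{1/\delta,1/\varepsilon\}$ for condition numbers up to $2\varepsilon^{-\alpha}$, with $\alpha<1$ fixed. No incoherence is assumed. Hence the exponent of $1/\varepsilon$ in item 1 is optimal.

The constructions build on the fast multipole method [8], used for this kernel in part II of [7], and on [9]. The additional step in item 1 stores the intermediate quantities of the multipole method inside the basis. Treating those quantities as unknowns of a sparse system is familiar from [12], and the use of a small parameter recalls border rank [13]. Item 2 combines the idea of cell sampling (see [14]), rounding as in [15], and an inequality of Kovrijkine [16].

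Section II states the results, and Section III relates them to the model of [1]. Section IV describes the structure of the leakage pattern, from which Section V builds the dictionaries. Section VI concludes. Proofs are in the Appendices.

*Notation*: $\|\cdot\|$ is the Euclidean or spectral norm, $\|\mathbf x\|_0$ counts nonzero entries, and $\mathbf X^+$ is the pseudoinverse. The interval $[0,1)$ is treated as a circle, and $|E|$ is the measure or the cardinality of $E$. The symbols $c,C$ denote positive constants that may change between lines. They are absolute unless stated otherwise.

## II. Sparse Representation of a Path: Approximation Result

### A. Sparsity of a Dictionary

Let
$$\mathbf e(z)=N^{-1/2}[1,z,\dots,z^{N-1}]^T,\qquad \mathbf h(\nu)=\mathbf e(e^{j2\pi\nu}).$$
The unit vector $\mathbf h(\nu)$ is the response of a path with normalized Doppler shift $\nu$.

**Definition 1.** Fix an integer $D\ge0$. A *dictionary* is a matrix $\mathbf\Phi\in\mathbb C^{N\times n}$ with $N\le n\le N+D$, and its columns are *atoms*. Its condition number $\operatorname{cond}(\mathbf\Phi)\in[1,\infty]$ is the ratio of its first and $N$th singular values. Its *sparsity* $s(\mathbf\Phi,\varepsilon)$ is the least $s$ (infinite if there is none) such that
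$$\int_0^1\min_{\|\mathbf x\|_0\le s}\|\mathbf h(\nu)-\mathbf\Phi\mathbf x\|^2\,d\nu\le\varepsilon^2. \tag{1}$$
We write $s^*(\kappa)$ for the least sparsity among dictionaries with $\operatorname{cond}(\mathbf\Phi)\le\kappa$.

**Remark 1.** When $D>0$, a bound on the condition number does not limit coherence. A tight frame has condition number one and may contain repeated atoms.

### B. Optimal Sparsity and the Phase Transition

Throughout,
$$L=\ln\frac1\varepsilon,\qquad \delta=\frac{D+1}{N},\qquad R=\min\Big\{\frac1\delta,\frac1\varepsilon\Big\}.$$

**Assumption I:**

i. $\varepsilon$ is below a sufficiently small constant. In statements involving $\alpha$, this constant may depend on $\alpha$.

ii. $\delta\le L^{-12}$.

For $D=0$, condition (ii) says only that $N\ge L^{12}$.

**Theorem 1.** *Fix $\alpha\ge0$ with $\alpha\ne1$. Under Assumption I, up to factors depending only on $\alpha$,*
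$$s^*(2\varepsilon^{-\alpha})\asymp\begin{cases}L\ln R,&\alpha<1,\\ L,&\alpha>1.\end{cases}$$

Theorem 1 follows at once from the next two theorems.

**Theorem 2 (Achievability).** *Under Assumption I:*

*(a) There is a dictionary with $\operatorname{cond}(\mathbf\Phi)\le\sqrt2$ in which every $\mathbf h(\nu)$ is within $\varepsilon$ of a combination of at most $CL\ln R$ atoms.*

*(b) There is an $N\times N$ dictionary with $\operatorname{cond}(\mathbf\Phi)\le CL^4/\varepsilon$ in which every $\mathbf h(\nu)$ is within $\varepsilon$ of a combination of at most $CL$ atoms.*

**Theorem 3 (Converse).** *Under Assumption I:*

*(a) Every dictionary satisfies $s(\mathbf\Phi,\varepsilon)\ge cL$.*

*(b) If $0\le\alpha<1$ and $\operatorname{cond}(\mathbf\Phi)\le2\varepsilon^{-\alpha}$, then $s(\mathbf\Phi,\varepsilon)\ge c(1-\alpha)^3L\ln R$.*

Appendix C proves Theorem 2, and Appendices D and E prove Theorem 3.

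**Remark 2.** Take $N\ge1/\varepsilon$. A basis with condition number at most $\varepsilon^{-0.99}$ needs order $L^2$ atoms per path. Adding about $N/L^{12}$ atoms lowers this to $L\ln L$. Allowing condition number $\varepsilon^{-1.01}$ lowers it to $L$ with no added atoms.

## III. Observation Model and Zero Padding

In the model of [1, Sec. V], a path with Doppler shift $\nu_i$ contributes a multiple of $\mathbf h(\nu_iT_s)$ to each delay tap. Here $T_s$ is the sampling period and $N$ is the number of received samples. The taps are expanded in an $N\times n$ Fourier matrix $\mathbf\Omega$ with columns $\sqrt N\,\mathbf h(k/n)$, where $n=2K+1\ge N$.

For a Nyquist pulse, the leakage matrix of [1] acts on each tap as $\mathbf G=\mathbf\Omega^H\mathbf\Omega/n$. Since $\mathbf\Omega\mathbf\Omega^H=n\mathbf I$, the effective dictionary $\mathbf\Omega\mathbf G$ equals $\mathbf\Omega$. Other choices of $\mathbf G$ produce every $N\times n$ dictionary. Thus $s^*$ measures the best possible compensation of Doppler leakage on a tap.

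**Proposition 1.** *Under Assumption I, the Fourier dictionary with $n=N+D$ columns satisfies $s(\mathbf\Omega,\varepsilon)\ge cR^{2/3}$.*

The proof is in Appendix A. With the same number of unknowns and a bounded condition number, the sparsity can therefore be reduced from at least order $R^{2/3}$ to order $L\ln R$, and no further.

**Remark 3.** Theorem 2 holds for every $\nu$, hence for any Doppler distribution. The lower bounds use the full period in (1). This is the situation when the taps are sampled at the Doppler Nyquist rate, as on the subsampled grid of [2]. We claim no lower bound for a narrower range of $\nu$, such as the one simulated in [1].

## IV. Multipole Structure of the Leakage Pattern

Put $\zeta_k=e^{j2\pi k/N}$ and $z=e^{j2\pi\nu}$. The DFT, followed by a fixed phase rotation of each entry, maps $\mathbf h(\nu)$ to the unit vector with entries
$$f_\nu[k]=\frac{1-z^N}{N(\zeta_k-z)},\qquad 0\le k<N, \tag{2}$$
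extended by continuity at $z=\zeta_k$. This map is unitary, so it suffices to construct dictionaries for $\mathbf f_\nu$.

A *cell of depth $p$* is one of the $2^p$ half-open dyadic arcs of $[0,1)$. Index $k$ belongs to a cell if $k/N$ does. Each cell of depth $p$ contains between $N_p-1$ and $N_p+1$ indices, where $N_p=2^{-p}N$.

Set $q=\lceil2\log_2(1/\varepsilon)\rceil$ and define $P$ by $5q\le N_P<10q$. Cells of depth $P$ are *leaves*. Let $p_0$ be the largest $p\ge0$ with $N_p\ge16\varepsilon^{-2}$, or $0$ if there is none. Under Assumption I,
$$N_{p_0}<32\varepsilon^{-2},\qquad 1\le P-p_0<q. \tag{3}$$
Only the depths $p_0,\dots,P$ are used. A cell $\Gamma$ of depth $p$ has parent $\Gamma^\uparrow$, children $\Gamma_1,\Gamma_2$, and the following associated objects.

- The *neighborhood* $\mathcal N(\Gamma)$ is the union of $\Gamma$ and the three cells on each side of it. Let $\mathbf f_\nu^\Gamma$ be $\mathbf f_\nu$ with the entries outside $\mathcal N(\Gamma)$ set to zero.
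- The *interaction list* $\mathcal I(\Gamma)$ consists of the cells of depth $p$ in $\mathcal N(\Gamma^\uparrow)\setminus\mathcal N(\Gamma)$. It has at most 14 members, and membership is symmetric.
- The columns of $\mathbf U_\Gamma\in\mathbb C^{N\times q}$ are an orthonormal basis for the vectors that vanish outside $\Gamma$ and are polynomials of degree less than $q$ in $\zeta_k$ on $\Gamma$. Thus $\mathbf U_\Gamma=[\mathbf U_{\Gamma_1},\mathbf U_{\Gamma_2}]\mathbf O_\Gamma$ with $\|\mathbf O_\Gamma\|=1$.
- Let $z_\Gamma$ be the point of the unit circle corresponding to the midpoint of $\Gamma$, and let $u_\Gamma(z)=(z-z_\Gamma)/(\pi2^{-p})$. For $\nu\in\Gamma$ we have $|u_\Gamma(z)|\le1$. We set
$$\mathbf a_\Gamma(\nu)=(1-z^N)\,[1,u_\Gamma(z),\dots,u_\Gamma(z)^{q-1}]^T,\qquad\|\mathbf a_\Gamma(\nu)\|\le2\sqrt q.$$

If $\Lambda\supseteq\Gamma$ is a cell, then $u_\Lambda=\gamma u_\Gamma+\gamma'$ with $|\gamma|+|\gamma'|\le1$. Expanding the powers gives $\mathbf a_\Lambda=\mathbf Q_{\Lambda\Gamma}\mathbf a_\Gamma$ on $\Gamma$. Each row of $\mathbf Q_{\Lambda\Gamma}$ has $\ell_1$ norm at most one, so $\|\mathbf Q_{\Lambda\Gamma}\|\le\sqrt q$. These matrices compose along the tree.

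A depth used as a subscript denotes concatenation over all cells of that depth, as in $\mathbf U_p=[\mathbf U_\Gamma]_\Gamma$.

**Lemma 1.** *For cells $\Gamma$ of depth $p>p_0$ and $\Gamma'\in\mathcal I(\Gamma)$, there are $q\times q$ matrices with $\|\mathbf M_{\Gamma'\Gamma}\|\le N_p^{-1/2}$ such that the following holds. Put $\mathbf Y_\Gamma=\mathbf 0$ at depth $p_0$, and at greater depths*
$$\mathbf Y_\Gamma=\mathbf Y_{\Gamma^\uparrow}\mathbf Q_{\Gamma^\uparrow\Gamma}+\mathbf F_\Gamma,\qquad \mathbf F_\Gamma=\sum_{\Gamma'\in\mathcal I(\Gamma)}\mathbf U_{\Gamma'}\mathbf M_{\Gamma'\Gamma}. \tag{4}$$
*Then, for every cell $\Gamma$ of depth $p\in[p_0,P]$ and every $\nu\in\Gamma$:*

*i) On each cell $\Gamma'$ of depth $p$ outside $\mathcal N(\Gamma)$, the restriction of $\mathbf f_\nu$ is within relative error $2^{-q}$ of the range of $\mathbf U_{\Gamma'}$.*

*ii) $\|\mathbf f_\nu-\mathbf f_\nu^\Gamma-\mathbf Y_\Gamma\mathbf a_\Gamma(\nu)\|\le\varepsilon/2$.*

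*iii) $\|\mathbf Y_p\|\le14q^{3/2}N_p^{-1/2}$.*

This is the multipole expansion of [7], [8], with the norm bounds that we need. The proof is in Appendix B.

## V. Leakage Compensation

In each leaf $\Gamma$, complete $\mathbf U_\Gamma$ to an orthonormal basis of the vectors supported on $\Gamma$. We call the added vectors *spare*. Each leaf has at least $3q$ of them.

### A. A Well-Conditioned Dictionary

Let $p$ be the least integer with $p\ge p_0$ and $q2^{p+1}>D$. Form the orthonormal multiwavelet basis $\mathbf W$ of [9], which consists of:

- the columns of $\mathbf U_p$;
- for each cell $\Gamma$ of depth $p,\dots,P-1$, an orthonormal basis of the orthogonal complement of the range of $\mathbf U_\Gamma$ in the range of $[\mathbf U_{\Gamma_1},\mathbf U_{\Gamma_2}]$;
- the spare vectors.

The dictionary of Theorem 2(a) is $[\mathbf W,\mathbf Y_p]$ if $p>p_0$, and $\mathbf W$ if $p=p_0$.

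### B. A Square Dictionary

Let $\mathbf\Psi$ be the unitary matrix formed by $\mathbf U_P$ and all spare vectors. By Lemma 1, $[\mathbf\Psi,\mathbf Y_P]$ gives sparsity $O(q)$, but it has too many columns. We remove the excess by letting one column do two jobs.

Choose three disjoint blocks of $q$ spare vectors in each leaf. Assign a block $\mathbf B_\Gamma$ to each cell of depth in $(p_0,P)$, and a block $\mathbf B'_\Gamma$ to each cell of depth in $(p_0,P]$, with all blocks distinct. This is possible because fewer than $3\cdot2^P$ blocks are needed. A block need not lie near the cell to which it is assigned.

Let $t=\varepsilon/(60q^{5/2})$. Put $\tilde{\mathbf U}_\Gamma=\mathbf U_\Gamma$ at depth $P$ and $\tilde{\mathbf Y}_\Gamma=\mathbf 0$ at depth $p_0$, and define
$$\tilde{\mathbf U}_\Gamma=[\tilde{\mathbf U}_{\Gamma_1},\tilde{\mathbf U}_{\Gamma_2}]\mathbf O_\Gamma+t\mathbf B_\Gamma, \tag{5}$$
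$$\tilde{\mathbf Y}_\Gamma=\tilde{\mathbf Y}_{\Gamma^\uparrow}\mathbf Q_{\Gamma^\uparrow\Gamma}+\tilde{\mathbf F}_\Gamma,\qquad \tilde{\mathbf F}_\Gamma=\sum_{\Gamma'\in\mathcal I(\Gamma)}\tilde{\mathbf U}_{\Gamma'}\mathbf M_{\Gamma'\Gamma}+t\mathbf B'_\Gamma. \tag{6}$$
The dictionary of Theorem 2(b) is $\mathbf\Psi$ with each $\mathbf B_\Gamma$ *replaced* by $\tilde{\mathbf U}_\Gamma$ and each $\mathbf B'_\Gamma$ *replaced* by $\tilde{\mathbf Y}_\Gamma$.

Since $t$ is small, $\tilde{\mathbf Y}_\Gamma$ can stand in for $\mathbf Y_\Gamma$. Since $t\ne0$, each deleted block is recovered exactly from a bounded number of blocks by solving (5) or (6). The division by $t$ is the source of the large condition number.

## VI. Conclusions

For Doppler shifts uniform over a full period and $\delta\le L^{-12}$, the best achievable sparsity changes order at condition number $\varepsilon^{-1+o(1)}$. Below that point it has order $L\ln R$, and well-chosen added atoms are far more effective than zero padding. Above it, a square matrix attains the optimal order $L$.

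These are asymptotic results on representation, and the constants have not been optimized. The square dictionary uses large coefficients, and we do not claim that it yields a better estimator in noise. The transition window at $\alpha=1$ and the optimal order for $\delta>L^{-12}$ remain open.

## Appendix A: Proof of Proposition 1

Normalize the atoms to $\mathbf h(k/n)$, call the resulting matrix $\mathbf\Phi$, and let $s=s(\mathbf\Phi,\varepsilon)\ge1$. We may assume $s\le1/(2\delta)$, since otherwise the claim holds. Let $\hat{\mathbf h}(\nu)=N^{-1/2}(e^{j2\pi\nu m})_{0\le m<n}$. The vectors $\hat{\mathbf h}(k/n)$ are orthogonal and have norm at least one.

The error in (1) is at most $2\varepsilon$ on a set of measure at least $3/4$. Also, $|\sin\pi n\nu|\ge1/\sqrt2$ on a set of measure $1/2$. Take $\nu$ in both sets, with $s$-sparse coefficient vector $\mathbf x$.

Each entry of $\sum_kx[k]\hat{\mathbf h}(k/n)$ has modulus at most $\|\mathbf x\|_1/\sqrt N$. Removing the last $D$ entries gives
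$$4\ge\|\mathbf\Phi\mathbf x\|^2\ge(1-\delta s)\|\mathbf x\|^2,$$
so $\|\mathbf x\|_1\le3\sqrt s$.

There is an index $k$ with $x[k]=0$ and with $k/n$ within $(s+1)/n$ of $\nu$. By orthogonality, $\hat{\mathbf h}(k/n)$ has the same inner product with $\hat{\mathbf h}(\nu)$ as with the residual $\hat{\mathbf h}(\nu)-\sum_{k'}x[k']\hat{\mathbf h}(k'/n)$. Splitting that residual into its first $N$ and last $D$ entries gives
$$\frac1{10s}\le\frac{|\sin\pi n\nu|}{N|\sin\pi(\nu-k/n)|}\le2\varepsilon+\delta(1+3\sqrt s).$$
Hence $s\ge c\min\{\varepsilon^{-1},\delta^{-2/3}\}\ge cR^{2/3}$. ∎

## Appendix B: Proof of Lemma 1

We use the block Schur test: a matrix with at most $m$ nonzero blocks in each block row and block column, each of norm at most $b$, has norm at most $mb$.

i) Let $\Gamma'$ have depth $p$ and lie outside $\mathcal N(\Gamma)$, and put $w=z_{\Gamma'}-z_\Gamma$. Since $|e^{j2\pi y}-1|\ge4|y|$ for $|y|\le1/2$, we have $|w|\ge16\cdot2^{-p}$. For $k$ in $\Gamma'$,
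$$\frac1{\zeta_k-z}=\frac1w\sum_{m\ge0}\Big(\frac{\pi2^{-p}}{w}\Big)^m\big(u_\Gamma(z)-u_{\Gamma'}(\zeta_k)\big)^m.$$
The ratio of this geometric series has modulus at most $\pi/8<1/2$. Keeping the terms $m<q$ therefore gives relative error at most $2^{-q}$ in each entry.

The truncation has degree less than $q$ in each of $u_\Gamma$ and $u_{\Gamma'}$. Substituted in (2), it has the form $\mathbf U_{\Gamma'}\mathbf M_{\Gamma'\Gamma}\mathbf a_\Gamma(\nu)$, which defines $\mathbf M_{\Gamma'\Gamma}$. The matrix $\mathbf U_{\Gamma'}\mathbf M_{\Gamma'\Gamma}$ has at most $2N_p$ nonzero rows, each of $\ell_1$ norm at most $2/(N|w|)\le1/(8N_p)$. Thus $\|\mathbf M_{\Gamma'\Gamma}\|\le N_p^{-1/2}$.

ii) Unrolling (4) gives
$$\mathbf Y_\Gamma=\sum_\Lambda\mathbf F_\Lambda\mathbf Q_{\Lambda\Gamma},\qquad \mathbf Y_\Gamma\mathbf a_\Gamma=\sum_\Lambda\mathbf F_\Lambda\mathbf a_\Lambda, \tag{7}$$
where $\Lambda\supseteq\Gamma$ runs over cells of depth greater than $p_0$. The interaction lists of these cells partition $\mathcal N(\Lambda_0)\setminus\mathcal N(\Gamma)$, where $\Lambda_0\supseteq\Gamma$ has depth $p_0$. On this set the error has norm at most $2^{-q}\le\varepsilon/4$.

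If $p_0=0$, then $\mathcal N(\Lambda_0)$ is the whole circle. Otherwise, an index outside it is at distance $d\ge3N_{p_0}$ bins from $N\nu$, and $|f_\nu[k]|\le1/(2d)$ by (2). These entries have total energy at most $1/N_{p_0}\le\varepsilon^2/16$.

iii) The columns of $\mathbf U_{p'}$ are orthonormal, so the Schur test gives $\|\mathbf F_{p'}\|\le14N_{p'}^{-1/2}$. Let $\mathbf Q_{p'p}$ be the block matrix with blocks $\mathbf Q_{\Lambda\Gamma}$ for $\Lambda\supseteq\Gamma$ of depths $p'$ and $p$, and zero blocks elsewhere. It has one nonzero block per block column and $N_{p'}/N_p$ per block row. Hence
$$\|\mathbf Q_{p'p}\|\le(qN_{p'}/N_p)^{1/2}. \tag{8}$$
By (7), $\mathbf Y_p=\sum_{p'}\mathbf F_{p'}\mathbf Q_{p'p}$, and by (3) this sum has fewer than $q$ terms. ∎

## Appendix C: Proof of Theorem 2

**Part (a).** If $p=p_0$, the dictionary is unitary. If $p>p_0$, then $q2^p\le D$. In that case at most $D$ atoms are added, and $N_p\ge q/\delta$, which implies $p<P$. Lemma 1(iii) gives $\|\mathbf Y_p\|\le14q\sqrt\delta\le1$. Since $\mathbf\Phi\mathbf\Phi^H=\mathbf I+\mathbf Y_p\mathbf Y_p^H$, the condition number is at most $\sqrt2$.

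In both cases $N_p\le\min\{32\varepsilon^{-2},2q/\delta\}$, so $P-p\le2\log_2R$.

Let $\Gamma\ni\nu$ have depth $p$, and expand $\mathbf f_\nu^\Gamma$ in $\mathbf W$. At each depth, keep only the vectors belonging to cells in the neighborhood of the cell that contains $\nu$. Spare vectors belong to their leaves.

The discarded columns of $\mathbf U_p$ have zero coefficients. Every other discarded vector is supported on its cell $\Gamma'$ and is orthogonal to $\mathbf U_{\Gamma'}$. On $\Gamma'$, the vector $\mathbf f_\nu^\Gamma$ either vanishes or agrees with $\mathbf f_\nu$. By Lemma 1(i), the discarded energy is at most $4^{-q}$ per depth.

Now add $\mathbf Y_\Gamma\mathbf a_\Gamma(\nu)$. By Lemma 1(ii), the total error is at most $\varepsilon/2+\sqrt q\,2^{-q}\le\varepsilon$. The number of atoms used is at most
$$7q(P-p+1)+7(10q+1)+q\le CL\ln R.$$

**Part (b).** *Accuracy.* By (5),
$$\|\tilde{\mathbf U}_p-\mathbf U_p\|\le\|\tilde{\mathbf U}_{p+1}-\mathbf U_{p+1}\|+t.$$
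Hence $\|\tilde{\mathbf U}_p-\mathbf U_p\|\le qt$, and the Schur test gives $\|\tilde{\mathbf F}_p-\mathbf F_p\|\le15qt$. Formula (7) also holds for $\tilde{\mathbf Y}$ and $\tilde{\mathbf F}$. For the leaf $\Gamma\ni\nu$ it gives
$$\|(\tilde{\mathbf Y}_\Gamma-\mathbf Y_\Gamma)\mathbf a_\Gamma(\nu)\|\le q\cdot15qt\cdot2\sqrt q=\varepsilon/2.$$
By Lemma 1(ii), $\mathbf f_\nu^\Gamma+\tilde{\mathbf Y}_\Gamma\mathbf a_\Gamma(\nu)$ is within $\varepsilon$ of $\mathbf f_\nu$.

*Sparsity.* The vector $\mathbf f_\nu^\Gamma$ is an exact combination of the columns of $\mathbf\Psi$ in at most seven leaves. There are at most $7(10q+1)$ such columns, and they include at most 21 replaced blocks. By (5) and (6), each replaced block is an exact combination of at most 16 blocks of $\mathbf\Phi$. Together with $\tilde{\mathbf Y}_\Gamma$, at most $414q\le CL$ atoms are used.

*Conditioning.* Solving (5) and (6) for the replaced blocks gives $\mathbf\Psi=\mathbf\Phi\mathbf X$. Every block of $\mathbf X$ has norm at most $\sqrt q/t$, and each block column has at most 16 nonzero blocks.

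The same count holds for block rows. Indeed, $\tilde{\mathbf U}_\Gamma$ occurs in its own relation, in its parent's, and in at most 14 instances of (6). The block $\tilde{\mathbf Y}_\Gamma$ occurs only in its own relation and in those of its two children. Thus $\mathbf\Phi$ is invertible and $\|\mathbf\Phi^{-1}\|\le16\sqrt q/t$.

By (3) and (8),
$$\|\tilde{\mathbf Y}_p-\mathbf Y_p\|\le15q^2t\,(qN_{p_0}/N_p)^{1/2}\le2N_p^{-1/2}.$$
With Lemma 1(iii) and $\sum_pN_p^{-1}\le2/(5q)$, this yields
$$\|\mathbf\Phi\|^2\le1+\sum_p\|\tilde{\mathbf U}_p\|^2+\sum_p\|\tilde{\mathbf Y}_p\|^2\le Cq^2.$$
Therefore $\operatorname{cond}(\mathbf\Phi)\le Cq^{3/2}/t\le CL^4/\varepsilon$. ∎

## Appendix D: Proof of Theorem 3(a)

In this appendix and the next, $s=s(\mathbf\Phi,\varepsilon)\ge1$ is assumed finite. Let $\mathbf x(\nu)$ be a measurable minimizer in (1), for example the minimum-norm solution on the first optimal support in a fixed ordering. Let $S(\nu)$ be its support, and put
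$$\mathbf r(\nu)=\mathbf h(\nu)-\mathbf\Phi\mathbf x(\nu),\qquad E_i=\{\nu:i\in S(\nu)\}.$$
Then $\int\|\mathbf r\|^2\le\varepsilon^2$ and $\sum_i|E_i|\le s$.

We use the following result of Kovrijkine [16, Thm. 1]. Suppose the Fourier transform of $f\in L^2(\mathbb R)$ is supported in an interval of length $b$. Suppose also that the measurable set $G$ meets every interval of length $a$ in measure at least $\gamma a$. Then
$$\|f\|_{L^2(G)}\ge(\gamma/C)^{C(ab+1)}\|f\|_{L^2(\mathbb R)}. \tag{9}$$

We may assume $s\le L$. The plan is to delete more than $D$ atoms while affecting only a thin set of Doppler shifts.

*Choosing the atoms.* Call $i$ *light* if $|E_i|\le2s/N$. At least $N/2$ indices are light. Divide the circle into $m=\lfloor N/(8s)\rfloor$ equal arcs $I_k$, and put $w_{ik}=m|E_i\cap I_k|$ for light $i$. Then $\sum_kw_{ik}\le1/4$ and $\sum_iw_{ik}\le s$.

Maximize $\sum_iy_i$ subject to $0\le y_i\le1$ and $\sum_iw_{ik}y_i\le1/2$ for all $k$. The point $y_i=1/(2s)$ is feasible, so the optimum $V$ is at least $N/(4s)$.

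At an optimal vertex, the number of fractional coordinates is at most the number of tight arc constraints. That number is at most $2\sum_{i,k}w_{ik}y_i\le V/2$. Hence $J=\{i:y_i=1\}$ has at least $V/2\ge N/(8s)$ members. The set $G=[0,1)\setminus\bigcup_{i\in J}E_i$ fills at least half of every arc $I_k$.

*A polynomial that is small on $G$.* The vectors orthogonal to all atoms outside $J$ form a space of dimension at least $|J|-D\ge N/(16L)$. For $\mathbf v$ in this space and $\nu\in G$, we have $\mathbf v^H\mathbf h(\nu)=\mathbf v^H\mathbf r(\nu)$. Averaging over an orthonormal basis of the space gives a unit vector $\mathbf v$ for which $g(\nu)=\sqrt N\,\mathbf v^H\mathbf h(\nu)$ satisfies
$$\int_0^1|g|^2=1,\qquad\int_G|g|^2\le16L\varepsilon^2.$$

Apply (9) to $f(\nu)=g(\nu)\operatorname{sinc}(\nu)$ and the set $G+\mathbb Z$, with $a=2/m$, $\gamma=1/4$, and $ab\le Cs$. Here $\operatorname{sinc}(\nu)=\sin(\pi\nu)/(\pi\nu)$. Since $\sum_{k\in\mathbb Z}\operatorname{sinc}^2(\nu+k)=1$, we obtain $16L\varepsilon^2\ge e^{-Cs}$. Thus $s\ge cL$. ∎

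## Appendix E: Proof of Theorem 3(b)

The proof continues the coefficients analytically into the unit disc. Along one radius there are about $L\ln R$ nearly independent test vectors, and only atoms that are in frequent use nearby can respond to them. The coefficients in a redundant dictionary need not be analytic in $\nu$, so Steps 1 and 2 first replace them locally by polynomials.

In this appendix $C$ may depend on $\alpha$. Put
$$\beta=1-\alpha,\qquad\theta=\beta/4,\qquad\kappa=2\varepsilon^{-\alpha},\qquad r_0=\min\{\delta^{-1/4},\varepsilon^{-\beta/4}\}.$$
By Assumption I, $r_0\ge L^3$. Divide the circle into equal arcs, called *tiles*, of length $r/N$, where $r_0\le r\le2r_0$. Set
$$M=\Big\lceil\frac{\beta L\ln r}{8\pi^2}\Big\rceil,\qquad\text{so that}\qquad\frac{\beta^2L\ln R}{32\pi^2}\le M\le L^2. \tag{10}$$

Let $\omega_{\rho,\xi}$ be the Poisson measure of the point $\rho e^{j2\pi\xi}$. Its density on $[0,1)$ is $(1-\rho^2)/|e^{j2\pi(\nu-\xi)}-\rho|^2$. Put $\omega^*_\xi(E)=\sup_{0\le\rho<1}\omega_{\rho,\xi}(E)$. The radial maximal theorem [17, Ch. I] gives an absolute constant $C_1\ge1$ such that, for every measurable $E$ and $\lambda>0$,
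$$|\{\xi:\omega^*_\xi(E)>\lambda\}|\le C_1|E|/\lambda. \tag{11}$$
Also, $|e^{j2\pi y}-\rho|\ge2|y|$ for $|y|\le1/2$. Hence the points farther than $d$ from $\xi$ have Poisson measure at most $(1-\rho^2)/(2d)$.

Two lemmas are needed. The first is a vector form of the classical two-constants theorem.

**Lemma 2.** *Let $g_i$ be finitely many polynomials, and let $O_i$ be sets with $\omega_{\rho,\xi}(O_i)\ge1-\theta$. Suppose that $\sum_i|g_i|^2\le a^2$ and $\sum_i|g_i|^2\mathbb 1_{O_i}\le b^2$ on the unit circle. Then*
$$\sum_i|g_i(\rho e^{j2\pi\xi})|^2\le2a^{2\theta}b^{2(1-\theta)}.$$

**Proof**: Write $\omega=\omega_{\rho,\xi}$, and shrink each $O_i$ to have measure exactly $1-\theta$. Subharmonicity of $\ln|g_i|$, followed by Jensen's inequality on $O_i$ and on its complement, gives
$$|g_i(\rho e^{j2\pi\xi})|^2\le\Big(\frac1\theta\int_{O_i^c}|g_i|^2d\omega\Big)^{\theta}\Big(\frac1{1-\theta}\int_{O_i}|g_i|^2d\omega\Big)^{1-\theta}.$$
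Sum over $i$ using Hölder's inequality, and note that $\theta^{-\theta}(1-\theta)^{\theta-1}\le2$. ∎

**Lemma 3.** *There are radii $\rho_1,\dots,\rho_M$ with $r^{1/2}\le N(1-\rho_l^2)\le r^{3/4}$ such that the vectors*
$$\mathbf v_l(\xi)=\sqrt{N(1-\rho_l^2)}\;\mathbf e(\rho_le^{j2\pi\xi})$$
*have the following properties.*

*i) $\|\sum_l\gamma_l\mathbf v_l(\xi)\|^2\ge\varepsilon^{\beta/2}\|\boldsymbol\gamma\|^2$ for all $\boldsymbol\gamma\in\mathbb C^M$.*

*ii) The orthogonal projector $\mathbf P_\xi$ onto their span satisfies $\int_0^1\mathbf P_\xi\,d\xi\preceq(2Mr/N)\mathbf I$.*

**Proof**: Write $\rho=\tanh y$. The derivative of $\ln(1-\rho^2)$ with respect to $y$ has modulus at most 2. So the permitted values of $y$ fill an interval of length at least $\frac18\ln r$. Choose $y_1,\dots,y_M$ in it with spacing $\Delta=\pi^2/(\beta L)$. Changing $\xi$ multiplies all the vectors by one diagonal unitary matrix, so we first take $\xi=0$.

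i) The infinite sequences $(\sqrt{1-\rho_l^2}\,\rho_l^m)_{m\ge0}$ have the Toeplitz Gram matrix $[\operatorname{sech}(y_l-y_{l'})]$. By Poisson summation, its symbol at $\varphi\in[-\pi,\pi]$ is
$$\frac\pi\Delta\sum_{k\in\mathbb Z}\operatorname{sech}\frac{\pi(\varphi+2\pi k)}{2\Delta}\ \ge\ \frac\pi\Delta e^{-\pi^2/(2\Delta)}\ \ge\ 2\varepsilon^{\beta/2}.$$
Let $\hat{\mathbf v}$ be the combination of these sequences with coefficients $\boldsymbol\gamma$, and let $\mathbf v$ consist of its first $N$ entries. The remaining entries have energy at most
$$\|\boldsymbol\gamma\|^2\sum_l\rho_l^{2N}\le Me^{-\sqrt r}\|\boldsymbol\gamma\|^2\le\varepsilon^{\beta/2}\|\boldsymbol\gamma\|^2.$$
Hence $\|\mathbf v\|^2\ge\frac12\|\hat{\mathbf v}\|^2\ge\varepsilon^{\beta/2}\|\boldsymbol\gamma\|^2$.

ii) Expand the Blaschke product $\prod_l(z-\rho_l)/(1-\rho_lz)=\sum_kb_kz^k$. Then $\sum_kb_k^2=1$, $b_0^2=\prod_l\rho_l^2$, and $\sum_kb_k\hat v[m+k]=0$ for all $m\ge0$. Therefore
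$$\hat v[m]=\sum_k(\mathbb 1_{k=0}-b_0b_k)\,\hat v[m+k].$$
The Cauchy–Schwarz inequality gives
$$|\hat v[m]|^2\le(1-b_0^2)\|\hat{\mathbf v}\|^2\le2\sum_l(1-\rho_l^2)\|\mathbf v\|^2\le\frac{2Mr}N\|\mathbf v\|^2.$$
So each diagonal entry of $\mathbf P_0$ is at most $2Mr/N$. Averaging $\mathbf P_\xi$ over $\xi$ leaves exactly the diagonal of $\mathbf P_0$. ∎

**Proof of Theorem 3(b):** Since $L\ln R\le L^2$, we may assume $s\le L^2$. Let $\sigma$ be the $N$th singular value of $\mathbf\Phi$, and let $\mathbf T=\sigma\mathbf\Phi^+$. The singular values of $\mathbf T$ lie in $[1/\kappa,1]$. Put $\eta=\theta/(45C_1)$ and
$$G_0=\{\nu:\|\mathbf r(\nu)\|\le\varepsilon/\eta\}.$$
The complement of $G_0$ has measure at most $\eta^2\le\eta$.

*Step 1: A common support on each tile.* Expand $\mathbf h$ in a Taylor series about the center of a tile $\tau$, keeping $k_0=\lceil e^2\pi r\rceil$ terms. On $\tau$ the remainder has norm at most $(\pi r)^{k_0}/k_0!\le e^{-k_0}\le\varepsilon$. So $\mathbf h(\nu)$ stays within $\varepsilon$ of a fixed subspace of dimension at most $k_0$.

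Project the vectors $\mathbf h(\nu)$, $\nu\in G_0\cap\tau$, onto this subspace. Choose points $\nu_k\in G_0\cap\tau$ whose projections form a basis of the resulting span, with at least half the supremal volume. By Cramer's rule, every projection is a combination of these with coefficients of modulus at most 2.

Let $S_\tau=\bigcup_kS(\nu_k)$, so that $|S_\tau|\le k_0s$. For each $\nu\in G_0\cap\tau$, the same combination of the vectors $\mathbf x(\nu_k)$ is a vector $\mathbf x'(\nu)$ supported on $S_\tau$, and
$$\|\mathbf h(\nu)-\mathbf\Phi\mathbf x'(\nu)\|\le(1+2k_0)\varepsilon+2k_0\varepsilon/\eta\le Cr\varepsilon. \tag{12}$$

*Step 2: Removing the redundancy.* Put $\hat S(\nu)=S(\nu)\cup S_\tau$ for $\nu\in\tau$. Let $\mathcal B$ be the set of indices that belong to $\hat S(\nu)$ on a set of measure greater than $\eta/(D+1)$. Since $|\hat S(\nu)|\le Crs$, we have $|\mathcal B|\le Crs(D+1)$.

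Let $\mathbf\Pi_{\mathcal B}$ be the coordinate projector onto $\mathcal B$. Let $\mathbf\Pi$ be the orthogonal projector onto $(\mathbf I-\mathbf\Pi_{\mathcal B})\ker\mathbf\Phi$, which has rank at most $D$. Then
$$\mathbf A=\mathbf I-\mathbf\Pi_{\mathcal B}-\mathbf\Pi$$
is an orthogonal projector of corank at most $|\mathcal B|+D$. It annihilates $\ker\mathbf\Phi$ and all vectors supported on $\mathcal B$. Since $\mathbf\Phi^+\mathbf\Phi\mathbf x-\mathbf x\in\ker\mathbf\Phi$,
$$\|\mathbf A\mathbf T\mathbf h(\nu)-\sigma\mathbf A\mathbf x\|\le\|\mathbf h(\nu)-\mathbf\Phi\mathbf x\|\quad\text{for every }\mathbf x. \tag{13}$$

The diagonal of $\mathbf\Pi$ vanishes on $\mathcal B$ and has sum at most $D$. Hence the mean over $\nu$ of $\sum_{i\in\hat S(\nu)}\Pi[i,i]$ is at most $\eta$. Let $G$ be the subset of $G_0$ on which this sum is at most $1/2$. Then $|G^c|\le3\eta$. The norm of a positive semidefinite matrix is at most its trace, so for $\nu\in G$,
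$$\|\mathbf A\mathbf y\|^2\ge\tfrac12\|\mathbf y\|^2\quad\text{whenever }\mathbf y\text{ is supported on }\hat S(\nu)\setminus\mathcal B. \tag{14}$$

Fix a tile $\tau$ that meets $G$. For $\mathbf v\in\mathbb C^N$, let $\mathbf T_1\mathbf v$ be the vector $\mathbf y$ supported on $S_\tau\setminus\mathcal B$ that minimizes $\|\mathbf A\mathbf T\mathbf v-\mathbf A\mathbf y\|$. Put $\mathbf T_2=\mathbf A\mathbf T-\mathbf A\mathbf T_1$. By (14), $\mathbf T_1$ is a well-defined linear map of norm at most $\sqrt2$. Also $\|\mathbf T_2\|\le1$.

Stack $\mathbf T_1$ above $\mathbf T_2$ to form $\mathbf T_\tau$, and identify the atom indices with the rows of $\mathbf T_1$. The ranges of $\mathbf A\mathbf T_1$ and $\mathbf T_2$ are orthogonal, so
$$\|\mathbf A\mathbf T\mathbf v\|^2\le\|\mathbf T_\tau\mathbf v\|^2\le3\|\mathbf v\|^2. \tag{15}$$

Let $\nu\in G\cap\tau$. The vector $\sigma(\mathbf I-\mathbf\Pi_{\mathcal B})\mathbf x'(\nu)$ is a candidate in the minimization. By (12) and (13), $\|\mathbf T_2\mathbf h(\nu)\|\le Cr\varepsilon$. Now put
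$$\mathbf y=\mathbf T_1\mathbf h(\nu)-\sigma(\mathbf I-\mathbf\Pi_{\mathcal B})\mathbf x(\nu).$$
This vector is supported on $\hat S(\nu)\setminus\mathcal B$, and (13) gives $\|\mathbf A\mathbf y\|\le\|\mathbf T_2\mathbf h(\nu)\|+\varepsilon/\eta$. By (14), $\|\mathbf y\|\le Cr\varepsilon$. Summing over all rows of $\mathbf T_\tau$ outside $S(\nu)$, we conclude that
$$\sum_{i\notin S(\nu)}|(\mathbf T_\tau\mathbf h(\nu))[i]|^2\le(Cr\varepsilon)^2,\qquad\nu\in G\cap\tau. \tag{16}$$

Finally, $\mathbf T^H\mathbf A\mathbf T$ differs from $\mathbf T^H\mathbf T\succeq\kappa^{-2}\mathbf I$ by a matrix of rank at most $|\mathcal B|+D$. Let $\mathbf Z$ be the projector onto its eigenvectors with eigenvalue below $\kappa^{-2}$. Then $\operatorname{rank}\mathbf Z\le|\mathcal B|+D$, and
$$\|\mathbf A\mathbf T\mathbf v\|^2\ge\kappa^{-2}\big(\|\mathbf v\|^2-\|\mathbf Z\mathbf v\|^2\big). \tag{17}$$

*Step 3: Choosing a radius of the disc.* For $\xi$ in a tile $\tau$, let
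$$H(\xi)=\{i:\omega^*_\xi(E_i\cap\tau)>\theta/3\}.$$
Each of the following conditions fails on a set of $\xi$ of measure at most $1/5$.

1. $|H(\xi)|\le15C_1s/\theta$. Indeed, (11) gives $\int|H|\le(3C_1/\theta)\sum_{i,\tau}|E_i\cap\tau|\le3C_1s/\theta$.
2. $\omega^*_\xi(G^c)\le\theta/3$. This follows from (11), the bound $|G^c|\le3\eta$, and the choice of $\eta$.
3. $\xi$ is at distance at least $r/(10N)$ from both ends of its tile.
4. $\operatorname{tr}(\mathbf Z\mathbf P_\xi)\le1/2$. Indeed, by Lemma 3(ii) the mean of this trace is at most
$$\frac{2Mr(|\mathcal B|+D)}N\le CMsr^2\delta\le CL^4\delta^{1/2}\le CL^{-2}.$$

Fix a point $\xi$ that satisfies all four. Let $\tau$ be its tile, and write $H=H(\xi)$. By condition 3, $\omega_{\rho_l,\xi}(\tau^c)\le5r^{-1/4}\le\theta/3$ for each $l$. With condition 2, this shows that $\tau$ meets $G$, so $\mathbf T_\tau$ is defined.

*Step 4: Counting.* For a row $i\notin H$ of $\mathbf T_1$, put $O_i=(G\cap\tau)\setminus E_i$. For a row of $\mathbf T_2$, put $O_i=G\cap\tau$. All these sets satisfy $\omega_{\rho_l,\xi}(O_i)\ge1-\theta$.

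Apply Lemma 2 to the corresponding entries of $\mathbf T_\tau\mathbf e(z)$, using (15) and (16). Since $N(1-\rho_l^2)\le r$, for each $l$ we get
$$\sum_{i\notin H}|(\mathbf T_\tau\mathbf v_l(\xi))[i]|^2\le Cr\,(r\varepsilon)^{2-\beta/2}\le Cr^3\varepsilon^{2-\beta/2}\le C\varepsilon^{2-5\beta/4}.$$

Suppose that $|H|<M$. Then there is a unit vector $\boldsymbol\gamma\in\mathbb C^M$ such that, for $\mathbf v=\sum_l\gamma_l\mathbf v_l(\xi)$, the vector $\mathbf T_\tau\mathbf v$ vanishes on $H$. The last bound and the Cauchy–Schwarz inequality give
$$\|\mathbf T_\tau\mathbf v\|^2\le CL^2\varepsilon^{2-5\beta/4}.$$
On the other hand, condition 4 gives $\|\mathbf Z\mathbf v\|^2\le\frac12\|\mathbf v\|^2$. By (15), (17), and Lemma 3(i),
$$\|\mathbf T_\tau\mathbf v\|^2\ge\tfrac12\kappa^{-2}\varepsilon^{\beta/2}=\tfrac18\varepsilon^{2-3\beta/2}.$$
Together these imply $1\le CL^2\varepsilon^{\beta/4}$, which is false for small $\varepsilon$.

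Therefore $M\le|H|\le60C_1s/\beta$. By (10), $s\ge c\beta^3L\ln R$ with an absolute constant $c$. ∎
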